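\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Construction of Transversal Lyapunov Functions for Hyperbolic Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the result of Sloth and Wisniewski that a hyperbolic linear system on $\R^n$ has $n$ transversal Lyapunov functions, each proportional to its own derivative along the flow. All the functions come from one formula and are continuously differentiable.

The original statement needs two corrections, and both are shown to be unavoidable. At a saddle, each function decreases strictly only outside the stable or the unstable subspace, and the sign of its constant depends on which. Moreover, neither a nonsingular Hessian nor a linear or quadratic bound on the decrease can be required at the origin.

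The functions generate partitions that are complete, in the sense that all trajectories need the same time to cross a slice, and refinable on compact sets.
\end{abstract}

\section{Introduction}
Reachability can be decided for timed automata \cite{AD}. It is therefore attractive to verify a differential equation by replacing it with such an automaton, as is done in \cite{MB}. Sloth and Wisniewski \cite{CDC,SW} obtain the locations by cutting the state space along level sets of Lyapunov functions, with one clock for each function; see also \cite{FMSD,NAHS}. The clock of a function $\psi$ is exact when $\psi=\alpha\dot\psi$ for a constant $\alpha$. This leads to the following problem.

\begin{problem}
For a hyperbolic linear system on $\R^n$, find $n$ transversal Lyapunov functions satisfying $\psi_i=\alpha_i\dot\psi_i$.
\end{problem}

The main result of \cite{SW}, Proposition~12, asserts that a solution exists. Its proof, the only one known to us, treats the stable and the unstable subspace separately. It takes quadratic forms for a model system and transports them by the topological classification of hyperbolic flows. Transversality rests on an earlier argument, which picks linearly independent matrices from an open set of solutions of the Lyapunov inequality. That step has a gap: the forms $x_1^2+x_2^2$ and $x_1^2+(1+\epsilon)x_2^2$ are independent, but their level sets are tangent on the $x_1$-axis. Differentiability of the transported functions at the origin is also left open.

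In this note the functions are written down directly. For a stable system $\dot x=Ax$, they are
\begin{equation}\label{eq:intro}
\psi_i(e^{tA}u)=e^{-ct}(2+u_i),
\end{equation}
where $u$ runs over the unit sphere of a suitable inner product and $c$ is large. Transversality follows by taking two derivatives, one along the flow and one along the sphere. No classification theorem or perturbation argument is needed. The whole proof is in Sections~\ref{sec:stable} and~\ref{sec:hyp}, and it uses only linear algebra and the inverse function theorem.

With the definition of Lyapunov function printed in \cite{SW}, the assertion is false. Theorem~\ref{thm:main} proves it for every hyperbolic linear system in the form that the argument of \cite{SW} aims at: each function is a strict Lyapunov function on one of the two invariant subspaces, is constant along the other, and may have a degenerate critical point. Proposition~\ref{prop:nec} shows that these changes are forced. In other respects more is obtained. The level sets do meet, they are transversal jointly as well as in pairs, and the values of the functions determine the state up to four possibilities.

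Several ingredients are known. The coordinates $(t,u)$ are the first step in the classical proof of the classification theorem \cite{Arnold}, and they have nonlinear versions \cite{GSW,KS}. Lyapunov functions with exact exponential decay are classical \cite[Ch.~V.2]{BS}, and $e^{-t}$ is the canonical homogeneous norm of Polyakov; see \cite{PK}. Propagating data from a cross-section is a standard way to construct Koopman eigenfunctions \cite{KM}. The obstruction at a saddle, and the remedy of allowing nonincreasing functions, are due to Wisniewski and Sloth \cite{WS}. What is added here is the choice of the data $2+u_i$ and the arguments that it makes possible.

\section{Preliminaries}
This section fixes the terminology. We consider
\begin{equation}\label{eq:sys}
\dot x=Ax,\qquad x\in\R^n,
\end{equation}
where $A$ is hyperbolic, i.e., it has no eigenvalue on the imaginary axis. Then $\R^n=E^s\oplus E^u$, where $E^s$ and $E^u$ are the stable and unstable subspaces, and we write $x=x^s+x^u$. The system is a saddle if both subspaces are nonzero.

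For a differentiable function $\psi$, put $\dot\psi(x)=d\psi(x)Ax$. For $\alpha\neq0$, the identity $\psi=\alpha\dot\psi$ is equivalent to
\begin{equation}\label{eq:exp}
\psi(e^{tA}x)=e^{t/\alpha}\psi(x)\qquad\forall t\in\R,\ \forall x\in\R^n.
\end{equation}

\begin{definition}[Lyapunov Function]
Let $N$ be an invariant subspace. A $C^1$ function $\psi:\R^n\to\R$ is a Lyapunov function relative to $N$ if $\psi$ and $d\psi$ vanish on $N$ and $\dot\psi<0$ outside $N$. It is strict if $N=\{0\}$.
\end{definition}

The sub-level sets of such a function are positively invariant. Definition~1 in \cite{SW} asks for strictness, for non-degeneracy, and for a bound $|\dot\psi(x)|\geq\kappa\|x\|$ near the origin, with $\kappa>0$.

\begin{definition}[Transversality]
A finite family of level sets $\psi_i^{-1}(a_i)$ is transversal if, at every point $x$, the differentials $d\psi_i(x)$ of those functions with $\psi_i(x)=a_i$ are linearly independent. Functions are called transversal if their level sets $\psi_i^{-1}(a)$ are transversal for every $a\neq0$.
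\end{definition}

For two functions, this is Definition~6 in \cite{SW}.

\begin{definition}[Partition]\label{def:part}
For each $\psi_i$, choose finitely many nonzero levels in its range. They divide $\R$ into closed intervals, whose preimages are the slices of $\psi_i$. A cell is a connected component of an intersection of slices, one for each $i$. The partition is complete if, for any consecutive levels $a<b$ of any $\psi_i$, all trajectories starting in $\psi_i^{-1}(b)$ reach $\psi_i^{-1}(a)$, and do so at the same time.
\end{definition}

This is the transit-time criterion for completeness in \cite[Prop.~8]{SW} and \cite[Prop.~1]{WS}. It allows the guard and the invariant of each clock to use the same constant. The word ``complete'' is used only in this sense.

\section{Conditions on the Partitioning Functions}
We first determine what can be asked of the functions.

\begin{proposition}[Necessary Conditions]\label{prop:nec}
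Let $\psi\not\equiv0$ be differentiable on $\R^n$, with $\psi=\alpha\dot\psi$.
\begin{enumerate}
\item If $\alpha<0$, then $\psi=\dot\psi=0$ on $E^u$. If $\alpha>0$, then $\psi=\dot\psi=0$ on $E^s$. In particular, $\psi$ is not strict at a saddle.
\item Let $A=\mathrm{diag}(-1,-3)$, $d\psi(0)=0$, and $\dot\psi<0$ outside the origin. Then no bound $|\dot\psi(x)|\geq\kappa\|x\|^2$ with $\kappa>0$ holds near the origin, and the Hessian at the origin is singular if it exists.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\psi\not\equiv0$, we have $\alpha\neq0$. If $\alpha<0$ and $x\in E^u$, then \eqref{eq:exp} gives $\psi(x)=e^{t/\alpha}\psi(e^{-tA}x)$, which tends to $0$ as $t\to\infty$. The case $\alpha>0$ follows by reversing time.

In 2), part 1) gives $c=-1/\alpha>0$, so $\psi>0$ outside the origin. By \eqref{eq:exp}, for $s>0$,
\[
\psi(s,0)=s^{c}\psi(1,0),\qquad\psi(0,s)=s^{c/3}\psi(0,1).
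\]
The second identity and $d\psi(0)=0$ force $c>3$. Hence $\psi(s,0)$ and $\dot\psi(s,0)$ are $o(s^3)$, which excludes the bound. The Hessian would be positive semidefinite with a zero on its diagonal, and thus singular.
\end{proof}

The next condition turns finiteness of fibres into small cells.

\begin{proposition}[Sufficient Condition for Refinability]\label{prop:ref}
Let $\Psi:\R^n\to\R^n$ be continuous with finite fibres, let $X$ be compact, and let $\epsilon>0$. There is $\delta>0$ such that every connected set $e$ that meets $X$ and has $\mathrm{diam}\,\Psi(e)\leq\delta$ satisfies $\mathrm{diam}\,e<\epsilon$.
\end{proposition}
\begin{proof}
Otherwise, there are connected sets $e_k$ and points $x_k\in e_k\cap X$ with $\mathrm{diam}\,e_k\geq\epsilon$ and $\mathrm{diam}\,\Psi(e_k)\to0$. We may assume that $x_k\to x$. Choose a sphere $\Sigma$ centred at $x$, of radius less than $\epsilon/2$, that misses the finite set $\Psi^{-1}(\Psi(x))$. For large $k$, the set $e_k$ has points inside and outside $\Sigma$, so it contains some $z_k\in\Sigma$. Any limit point $z\in\Sigma$ of the $z_k$ has $\Psi(z)=\Psi(x)$, a contradiction.
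\end{proof}

\section{Generation of Transversal Lyapunov Functions}
The functions are first constructed for stable systems. The general case is a product of two such constructions.

\subsection{Stable Systems}\label{sec:stable}
\begin{proposition}\label{prop:stable}
Let $B$ be a linear operator on a subspace $E\subseteq\R^n$ of dimension $m\geq1$, whose eigenvalues all have negative real parts. For every sufficiently large $c>0$, there are functions $\chi_1,\dots,\chi_m$ on $E$, positive and smooth outside the origin, such that
\begin{enumerate}
\item[a)] $\chi_i(e^{tB}x)=e^{-ct}\chi_i(x)$ for all $t$ and $x$;
\item[b)] $\chi_i$ is $C^1$, with $\chi_i(0)=0$ and $d\chi_i(0)=0$;
\item[c)] for every $a>0$, the level sets $\chi_i^{-1}(a)$ are transversal and have a common point;
\item[d)] $(\chi_1,\dots,\chi_m)$ takes each value at most twice.
\end{enumerate}
\end{proposition}
\begin{proof}
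Equip $E$ with the inner product
\[
\langle x,y\rangle=\int_0^\infty(e^{sB}x)^{\mathrm T}e^{sB}y\,ds,
\]
its norm $|\cdot|$, its unit sphere $S$, and orthonormal coordinates. Then $2\langle u,Bu\rangle=-u^{\mathrm T}u$, so $\langle u,Bu\rangle\leq-\mu$ on $S$ for some $\mu>0$. Along a nonzero trajectory, $\log|x|$ therefore decreases at a rate of at least $\mu$, and the trajectory crosses $S$ exactly once. Hence
\[
\R\times S\to E\setminus\{0\},\qquad(t,u)\mapsto x=e^{tB}u
\]
is a bijection. Its differential $(\tau,v)\mapsto e^{tB}(\tau Bu+v)$ is invertible, because $Bu$ is not tangent to $S$. Thus it is a diffeomorphism.

Let $L$ be the operator norm of $B$, take $c>L$, and define
\begin{equation}\label{eq:chi}
\chi_i(e^{tB}u)=e^{-ct}(2+u_i),\qquad\chi_i(0)=0.
\end{equation}
These functions are positive and smooth outside the origin, and a) is immediate.

\emph{b)} If $x=e^{tB}u$ and $|x|\leq1$, then $t\geq0$ and $1=|e^{-tB}x|\leq e^{Lt}|x|$. So $t\to\infty$ as $x\to0$, and
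\[
\frac{\chi_i(x)}{|x|}\leq3e^{(L-c)t},\qquad
|d\chi_i(x)|\leq e^{(L-c)t}\max_S|d\chi_i|.
\]
The second bound comes from differentiating $\chi_i(x)=e^{-ct}\chi_i(e^{-tB}x)$ in $x$ with $t$ fixed. Both bounds tend to $0$, which proves b).

\emph{c)} Suppose that $\sum_i\lambda_i\,d\chi_i=0$ at $x=e^{tB}u$, where $\lambda_i=0$ unless $\chi_i(x)=a$. With $\sigma=\sum_i\lambda_i$, this says that
\[
g=\sum_i\lambda_i\chi_i=e^{-ct}\big(2\sigma+\langle\lambda,u\rangle\big)
\]
has a critical point at $x$, where its value is $a\sigma$. Since $\partial g/\partial t=-cg$, this value is zero. Hence $\sigma=0$, and then $\langle\lambda,u\rangle=0$. So $\lambda$ is tangent to $S$ at $u$. The derivative of $g$ in this direction is $e^{-ct}|\lambda|^2$, which gives $\lambda=0$. A common point is obtained by taking $u=(1,\dots,1)/\sqrt m$ and the appropriate $t$.

\emph{d)} The value $0$ is taken only at the origin. Elsewhere, $r=e^{-ct}$ satisfies $\chi_i-2r=ru_i$, so
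\[
\sum_i(\chi_i-2r)^2=r^2.
\]
This is a quadratic equation in $r$ with leading coefficient $4m-1\neq0$. Given the values $\chi_i$, each positive root determines $t$ and $u$.
\end{proof}

\subsection{Hyperbolic Systems}\label{sec:hyp}
\begin{theorem}\label{thm:main}
Let \eqref{eq:sys} be hyperbolic, and let $m=\dim E^s$. For every sufficiently large $c>0$, there are $n$ transversal $C^1$ functions $\psi_1,\dots,\psi_n$ with
\[
\psi_i(x)=\alpha_i\dot\psi_i(x)\qquad\forall x\in\R^n
\]
and with the following properties.
\begin{enumerate}
\item For $i\leq m$, $\alpha_i=-1/c$ and $\psi_i$ is a Lyapunov function relative to $E^u$. For $i>m$, $\alpha_i=1/c$ and $\psi_i$ is a Lyapunov function relative to $E^s$. Each function is smooth outside its subspace.
\item For any $a>0>b$, the $n$ level sets $\psi_i^{-1}(a)$, $i\leq m$, and $\psi_i^{-1}(b)$, $i>m$, are transversal and have a common point.
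\item $\Psi=(\psi_1,\dots,\psi_n)$ takes each value at most four times.
\end{enumerate}
In particular, if the system is not a saddle, then all the functions are strict and have the same constant.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:stable} to $A|_{E^s}$ and to $-A|_{E^u}$ with the same $c$, omitting a subspace if it is zero. Call the resulting functions $\chi^s_i$ and $\chi^u_j$, and set
\[
\psi_i(x)=\chi^s_i(x^s),\qquad\psi_{m+j}(x)=-\chi^u_j(x^u).
\]
By a), $\dot\psi_i=-c\chi^s_i(x^s)$ and $\dot\psi_{m+j}=-c\chi^u_j(x^u)$. Together with b), this gives the identity and 1).

The two groups of functions depend on complementary variables, so c) gives 2) and d) gives 3). A nonzero level is attained by only one group, so 2) implies that the functions are transversal.
\end{proof}

By Proposition~\ref{prop:nec}, the sets on which $\dot\psi_i$ vanishes are as small as the signs of the $\alpha_i$ permit. At a saddle both signs are needed for 3), since otherwise $\Psi$ would vanish on a nonzero subspace.

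\begin{remark}\label{rem:coord}
In Proposition~\ref{prop:stable}, $x\to0$ if and only if $t\to\infty$. Hence $y=e^{-ct}u$ and $h_i=\sqrt{\chi_i}\,u$, extended by $0$, are homeomorphisms of $E$ and diffeomorphisms outside the origin. They satisfy
\[
\chi_i=2|y|+y_i=|h_i|^2.
\]
The first expression shows that, in the coordinates $y$, the level sets are ellipsoids with a focus at the origin. The second shows that $\chi_i$ is a definite quadratic form composed with a conjugacy to $\dot z=-(c/2)z$. Thus the functions are non-degenerate in the same sense as those in the proof in \cite{SW}.
\end{remark}

\subsection{Complete and Refinable Partitions}
\begin{corollary}
Let \eqref{eq:sys} be hyperbolic. Every partition generated by the functions of Theorem~\ref{thm:main} has finitely many cells and is complete in the sense of Definition~\ref{def:part}. For any compact $X\subset\R^n$ and any $\epsilon>0$, the levels can be chosen so that all the chosen level sets are transversal and every cell meeting $X$ has diameter less than $\epsilon$.
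\end{corollary}
\begin{proof}
In the coordinates $y$ of Remark~\ref{rem:coord}, taken on $E^s$ and on $E^u$, each intersection of slices is semialgebraic. A semialgebraic set has finitely many connected components \cite[Sec.~2.4]{BCR}. By \eqref{eq:exp}, every trajectory passes from a level $b$ of $\psi_i$ to the next lower level $a$ in time $\alpha_i\log(a/b)>0$. This proves completeness.

Take $\delta$ from Proposition~\ref{prop:ref}. For each $i$, choose levels whose absolute values start below $\delta/\sqrt n$, increase in steps smaller than $\delta/\sqrt n$, and end above $\max_X|\psi_i|$. Then $\mathrm{diam}\,\Psi(e)\leq\delta$ for every cell $e$ meeting $X$, and hence $\mathrm{diam}\,e<\epsilon$.

These requirements on the levels are open. For each nonempty index set $I$, the map $(\psi_i)_{i\in I}$ is smooth on the open set where none of its components vanishes. By Sard's theorem, its critical values there have measure zero. Only finitely many tuples of levels occur, so almost every choice makes them all regular values. This is the required transversality.
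\end{proof}

\subsection{Morse--Smale Systems}
Proposition~10 in \cite{SW} asserts that Morse--Smale systems have $n$ transversal Lyapunov functions, without the identity $\psi=\alpha\dot\psi$. It relies on the theorem of Meyer \cite{Meyer}. For a smooth Morse--Smale flow without closed orbits on a closed manifold, that theorem gives a function $V$ whose critical points are non-degenerate and are exactly the equilibria, with $\dot V<0$ elsewhere. Closed orbits must be excluded, since no function decreases strictly along one. Once a single Lyapunov function is available, the assertion is immediate.

\begin{proposition}
If a system has a Lyapunov function $V$, then $V,2V,\dots,nV$ are transversal Lyapunov functions, because their level sets at any $a\neq0$ are disjoint. On a closed manifold, any two transversal $C^1$ functions have disjoint level sets at every $a\neq0$.
\end{proposition}
\begin{proof}
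Positive multiples of $V$ are Lyapunov functions, and $iV(x)=jV(x)=a$ with $i\neq j$ forces $a=0$.

For the second claim, suppose that $\psi_1$ is not identically zero on the compact set $\{\psi_1=\psi_2\}$, and let $z$ maximize $|\psi_1|$ on this set. Transversality makes $d\psi_1(z)$ and $d\psi_2(z)$ independent. But Lagrange's rule then makes $d\psi_1(z)$ a multiple of $d(\psi_1-\psi_2)(z)$, a contradiction.
\end{proof}

Transversality at equal levels can thus hold for a trivial reason, and parts 2) and 3) of Theorem~\ref{thm:main} are included to rule this out. No refinability is claimed here for nonlinear systems.

\section{Conclusion}
The formula \eqref{eq:intro}, applied on the stable subspace and, with time and sign reversed, on the unstable subspace, gives $n$ transversal functions with $\psi_i=\alpha_i\dot\psi_i$ for every hyperbolic linear system. They are strict Lyapunov functions unless the system is a saddle, where strictness is impossible. The resulting partitions have exact transit times and can be made arbitrarily fine on compact sets.

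\end{document}
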